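\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{Reconstructing Large Nearly Regular Graphs and\\ Degree-Annotated Digraphs after Polynomially Many Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstruction-based neural networks represent a graph by its induced subgraphs of a fixed size. Their universality rests on the reconstruction conjecture, which is open for undirected graphs, is false for directed ones, and covers only one deleted vertex. We show that degree features remove this dependence for large graphs. There is an absolute constant $c>0$ such that every sufficiently large $n$-vertex graph, directed or not and with arbitrary attributes, is determined by its subgraphs on $n-\lfloor n^c\rfloor$ vertices, provided each vertex is annotated with its number of incident edges of each kind. The polynomial range has a consequence for graphs without annotation. Every sufficiently large simple graph in which all but $n^{c/3}$ vertices have the same degree satisfies the reconstruction conjecture, and remains reconstructible after $n^{c/3}$ deletions. For regular graphs of fixed degree $d\ge3$, a constant fraction of the vertices, depending on $d$, can be deleted. For general annotated graphs, no constant fraction can.
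\end{abstract}

\section{Introduction}

A basic question about any architecture for graph learning is which graphs it can tell apart. For message-passing graph neural networks (GNNs), the answer is given by the $1$-dimensional Weisfeiler-Leman algorithm~\cite{morris,xu}, which confuses all regular graphs of the same size and degree. Cotta, Morris, and Ribeiro~\cite{cotta} proposed to overcome this limit through graph reconstruction. Their $k$-Reconstruction Neural Networks aggregate representations of all induced $k$-vertex subgraphs, and so see exactly the $k$-\emph{deck} of the input.

Little is known about how much the $k$-deck retains. That the $(n-1)$-deck determines an undirected graph is the reconstruction conjecture~\cite{kelly,ulam}. For directed graphs, and hence for the general attributed graphs of~\cite{cotta}, the statement is false~\cite{stockmeyer}. The sizes $n-2$ and $n-3$, which often perform best in the experiments of~\cite{cotta}, require more: Kelly's conjecture that, for each $\ell$, the $(n-\ell)$-deck determines every sufficiently large graph. Even its cubic case is posed as an open problem in the survey of Kostochka and West~\cite[Problem 7.3]{kw}.

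\xhdr{Contributions.} We prove that $k$-Reconstruction Neural Networks with degree features are most expressive on all sufficiently large $n$-vertex graphs whenever $k\ge n-n^c$ (Theorem~\ref{thm:main}). No conjecture is assumed, and the graphs may be dense, directed, and attributed.

We then trade some of these deletions for the features. This gives reconstruction, without annotation, of all sufficiently large simple graphs that are regular apart from $n^{c/3}$ arbitrary vertices (Theorem~\ref{thm:nearly}). To our knowledge, this is new even for one deleted vertex. Finally, linearly many deletions are possible for regular graphs of fixed degree at least three (Theorem~\ref{thm:linear}), but not for annotated graphs in general (Proposition~\ref{prop:limit}).

Our exponent $c$ is small and our size thresholds are large. The results concern networks with most-expressive subgraph representations, rather than the cheaper $k$-Reconstruction GNNs of~\cite{cotta}.

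\subsection{Related work}

\xhdr{Regular graphs.} Regular graphs are determined by their $(n-1)$-decks~\cite{kelly}. Mohar asked whether the $(n-2)$-deck suffices. This was proved for cubic graphs by Kostochka, Nahvi, West, and Zirlin~\cite{knwz}, and for strongly regular and related graphs by West and Zhu~\cite{wz}. Spinoza and West~\cite{sw} settled graphs of maximum degree two for all deck sizes. Theorem~\ref{thm:nearly} includes Mohar's question for large $n$.

\xhdr{Smaller cards and side information.} N\'ydl~\cite{nydl} showed that, for any $q<1$, subgraphs on $qn$ vertices do not determine all graphs. Groenland, Johnston, Scott, and Tan~\cite{gjst} obtained positive results for trees, connectedness, and degree lists. Ramachandran~\cite{rama} attaches to each card the degree of the \emph{deleted} vertex. We annotate the remaining vertices, and do not resolve his conjecture.

\xhdr{Techniques.} Our signed counting descends from the edge-reconstruction arguments of Lov\'asz and M\"uller~\cite{lovasz,muller}. Lemma~\ref{lem:halving} is a multiset version of the Frankl--Pach bound for null designs~\cite{fp}. The spectral step in Lemma~\ref{lem:hamming} is of the kind used to bound correlation immunity~\cite{fdf}. Lemma~\ref{lem:rank} uses the principal partition of a vector matroid and a moment estimate in the style of Rudin~\cite{rudin}.

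\section{Preliminaries}

\xhdr{Notation and definitions.} Graphs are finite and loopless. Unless called \emph{simple}, they may have edge directions, edge attributes, and vertex attributes. We give each ordered pair of distinct vertices a \emph{color} $A(u,v)$, which records the edges between $u$ and $v$ in both directions together with their attributes. Non-adjacency is also a color. Thus $A(u,v)$ determines its reverse $A(u,v)^*:=A(v,u)$. Isomorphisms and embeddings preserve colors and vertex attributes. Logarithms are in base two.

\xhdr{Graph $k$-reconstruction.} The $k$-deck $\cD_k(G)$ is the multiset of isomorphism types of the induced $k$-vertex subgraphs of $G$, called \emph{cards}. As in~\cite{cotta}, $G$ is $k$-\emph{reconstructible} if $\cD_k(H)=\cD_k(G)$ implies $H\simeq G$. By Kelly's lemma~\cite{kelly,kw}, $\cD_k(G)$ determines the number of embeddings into $G$ of every graph with at most $k$ vertices, and therefore all smaller decks.

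\begin{definition}[Degree annotation]
The \emph{profile} of a vertex $u$ is $\lms A(u,v):v\ne u\rms$. The graph $G^+$ is obtained from $G$ by appending to each vertex attribute the profile of that vertex.
\end{definition}

In a simple graph, the profile amounts to the degree. The vertices on a card of $G^+$ retain their profiles from $G$.

\section{Reconstruction Neural Networks with degree features}

Let $h^{(k)}$ be a most-expressive representation of $k$-vertex graphs, and let $f_{\mathbf W}$ be a multiset function. Applying the architecture of~\cite{cotta} to $G^+$ gives
\[
r^{(k,+)}_{\mathbf W}(G)=f_{\mathbf W}\big(\lms h^{(k)}(G^+[S]):S\subseteq V(G),\ |S|=k\rms\big).
\]
For $k=n-1$, one annotated card determines $G$. For smaller $k$, a card shows which edges each vertex has lost, but not how they were distributed among the deleted vertices. Our main result says that the deck resolves this ambiguity.

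\begin{theorem}[Annotated graphs are reconstructible]\label{thm:main}
There are absolute constants $0<c<1$ and $n_0$ with the following property. Let $G$ and $H$ be graphs on $n\ge n_0$ vertices, possibly directed and attributed, and let $\ell\le n^c$. If $\cD_{n-\ell}(G^+)=\cD_{n-\ell}(H^+)$, then $G\simeq H$.
\end{theorem}

\begin{corollary}
If $f_{\mathbf W}$ is injective, $n\ge n_0$, and $n-n^c\le k\le n$, then $r^{(k,+)}_{\mathbf W}$ distinguishes all non-isomorphic $n$-vertex graphs.
\end{corollary}

\xhdr{Proof overview.} Suppose $G\not\simeq H$. Delete a large set of vertices and weight each way of putting them back, positively if it gives $G$ and negatively if it gives $H$. Equal decks make the marginals of these weights vanish. The annotation makes the sum of the new neighborhood vectors constant. Appendix~\ref{app:designs} shows that these properties are incompatible with having few possible neighborhoods, many of them linearly independent. Appendix~\ref{app:main} finds a deleted set with exactly this behavior, after factoring out symmetries. Many small components and long paths, possibly hidden in a dense background, would obstruct the choice, and we exclude them first.

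\section{Expressive power and its limits}

\xhdr{When can the annotation be dropped?} If few vertices have an unusual degree, we can certify their degrees at the price of further deletions. The polynomial range in Theorem~\ref{thm:main} pays for polynomially many such vertices.

\begin{theorem}[Nearly regular graphs are reconstructible]\label{thm:nearly}
For sufficiently large $n$, every simple $n$-vertex graph in which all but at most $n^{c/3}$ vertices have the same degree is $(n-\ell)$-reconstructible for all $\ell\le n^{c/3}$.
\end{theorem}

Neither the common degree nor the exceptional degrees are restricted.

\xhdr{Can we delete a constant fraction of the vertices?} We can for regular graphs of fixed degree.

\begin{theorem}[Linear deletions in fixed degree]\label{thm:linear}
For each $d\ge3$ there is $\varepsilon_d>0$ such that every simple $d$-regular graph on $n$ vertices is $(n-\ell)$-reconstructible for all $\ell\le\varepsilon_d n$.
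\end{theorem}

In contrast, the range in Theorem~\ref{thm:main} cannot be made linear. The following is an annotated counterpart of N\'ydl's theorem~\cite{nydl}.

\begin{proposition}\label{prop:limit}
For each $r\ge3$, there are non-isomorphic attributed graphs $G,H$ on $n=(r+1)!$ vertices with $\cD_{n-\ell}(G^+)=\cD_{n-\ell}(H^+)$ for $\ell=2n/(r+1)+1$.
\end{proposition}

These three results are proved in Appendix~\ref{app:rest}.

\section{Conclusions}

Degree features make $k$-Reconstruction Neural Networks most expressive on large graphs, even after polynomially many deletions and even in the directed setting. The same theorem yields the reconstruction conjecture for large nearly regular graphs. The number of deletions that all annotated graphs tolerate lies between $n^c$ and, for infinitely many $n$, $O(n\log\log n/\log n)$. Closing this gap remains open.

\appendix

\section{Signed designs with constant sum}\label{app:designs}

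Fix an integer $\ell\ge1$.

\begin{definition}
Let $X$ be a finite set of integer vectors. A \emph{design} of length $m$ is a nonzero symmetric function $f\colon X^m\to\mathbb R$ such that
\begin{itemize}
\item[(D1)] summing $f$ over any $\ell$ coordinates, with the others fixed, gives zero;
\item[(D2)] $x_1+\dots+x_m$ is constant on the support of $f$.
\end{itemize}
Its \emph{members} are the multisets underlying the tuples in its support.
\end{definition}

If $M'$ is a submultiset of a member $M$, fixing coordinates to the elements of $M\setminus M'$ gives a design with member $M'$. We call it the \emph{restriction to} $M'$. By (D1), a design of length at least $\ell$ has at least two members.

\begin{lemma}\label{lem:halving}
If no member contains an element more than $\mu$ times, there are at least $2^{(m-\ell)/\mu}$ members.
\end{lemma}
\begin{proof}
Suppose there are $N$ members. While several remain, pick an element whose multiplicity varies among them, and keep those where it takes its least frequent value. At most $\log N$ steps leave one member. Each test is a polynomial of degree at most $\mu$ in a multiplicity. The product of the tests is thus a sum of functions of at most $\mu\log N$ coordinates each. It is not orthogonal to $f$, so (D1) gives $\mu\log N>m-\ell$.
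\end{proof}

\begin{lemma}\label{lem:greedy}
Let $\tau$ be a map on $X$ under which the members have at most $K^{m/2}$ images, where $K>1$. Then, in some restriction of length at least $m/2$, the elements of all members together have at most $Km$ values under $\tau$.
\end{lemma}
\begin{proof}
Let $N(Y)$ count the images containing a multiset $Y$. Minimize $K^{|Y|}N(Y)$ subject to $N(Y)>0$. Comparison with $Y=\emptyset$ gives $|Y|\le m/2$. Each nonzero $N(Y+y)$ is at least $N(Y)/K$, and $\sum_yN(Y+y)\le mN(Y)$. So at most $Km$ values $y$ extend $Y$. Now fix a part of a member whose image is $Y$.
\end{proof}

\begin{lemma}\label{lem:hamming}
Let $g\colon X^j\to\mathbb R$ be nonzero and sum to zero over any $d$ coordinates. If no two points of its support differ in exactly one coordinate, the support has at least $j!/d^j$ points.
\end{lemma}
\begin{proof}
Let $X_i$ be the set of values used in coordinate $i$. On functions on $\prod_iX_i$, let $E_i$ average that coordinate. The $E_i$ are commuting orthogonal projections, so $g$ is the orthogonal sum of the functions $g_I=\prod_{i\in I}E_i\prod_{i\notin I}(1-E_i)g$. These vanish for $|I|\ge d$. Each line contains at most one support point, and therefore
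\[
\sum_i\frac{\|g\|^2}{|X_i|}=\sum_i\|E_ig\|^2=\sum_I|I|\,\|g_I\|^2\le d\|g\|^2.
\]
Hence some $|X_i|\ge j/d$. Fixing that coordinate to any value in $X_i$ preserves the hypotheses, and induction on $j$ finishes the proof.
\end{proof}

The constant sum lets us weight each coordinate by a linear form.

\begin{lemma}\label{lem:weights}
Let $\lms z_1,\dots,z_j\rms$ be part of a member, and let $w_i$ be linear forms with $w_i(z_i)=1$. At least $(j/(2e\ell))^j$ tuples $x\in X^j$ satisfy $\sum x_i=\sum z_i$ and $w_i(x_i)\ne0$ for all $i$.
\end{lemma}
\begin{proof}
Restrict $f$ to the $z_i$ and put $g(x)=f(x)\prod_iw_i(x_i)$, so that $g(z)\ne0$. By (D2) and Lemma~\ref{lem:hamming}, it suffices to show that $g$ sums to zero over any set $I$ of $2\ell$ coordinates.

Fix the other coordinates. By symmetry of $f$, we may replace $\prod_{i\in I}w_i(x_i)$ by its average over the permutations of $(x_i)_{i\in I}$. By inclusion--exclusion, this average is a linear combination, over partitions $\pi$ of $I$, of
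\[
\prod_{B\in\pi}\ \sum_{k\in I}\ \prod_{i\in B}w_i(x_k).
\]
By (D2), the factor of a singleton block is constant on the support. There are at most $\ell$ other blocks. On the support, the average thus equals a sum of functions of at most $\ell$ coordinates each. Summing $f$ over $\ell$ of the remaining coordinates of $I$ kills each term.
\end{proof}

\begin{lemma}\label{lem:rank}
Suppose $|X|\le Km$ for an integer $K\ge1$, and some member is linearly independent. Then $m=O(K^4\ell^3)$.
\end{lemma}
\begin{proof}
Let $M$ be that member. We work over $\mathbb Q$.

\emph{Sparse linear forms.} The function $\gamma(W)=|X\cap W|-9K\dim W$ on subspaces satisfies
\[
\gamma(W+W')+\gamma(W\cap W')\ge\gamma(W)+\gamma(W').
\]
Consequently, for $B\subseteq M$ there is a largest maximizer $W_B$ of $\gamma$ among the subspaces containing $B$, and $W_B$ grows with $B$. Put
\[
\Psi(B)=\gamma(W_B)+9K|B|+|X\cap W_B|.
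\]
Since $B$ is independent, $0\le\Psi(B)\le2Km$. For $z\in B$, adding $z$ to $W_{B-z}$ shows that the drop $\Psi(B)-\Psi(B-z)$ is at least $|X\cap(W_B\setminus W_{B-z})|$. If $z\in W_{B-z}$, the drop is at least $9K$.

Delete $\lceil m/2\rceil$ elements of $M$ in random order. Averaging gives a set $B$ with $|B|\ge m/2$ whose mean drop is at most $4K$. So a set $B'\subseteq B$ of at least $m/4$ elements has drops at most $8K$. Write $W=W_B$. For $z\in B'$, choose a linear form $w_z$ that vanishes on $W_{B-z}$ and has $w_z(z)=1$. It is nonzero on at most $8K$ elements of $X\cap W$.

\emph{Elements outside $W$.} By maximality, any subfamily of $X\setminus W$ of rank $r$ modulo $W$ has at most $9Kr$ elements. Horn's theorem~\cite{horn} states that a family with this property splits into $9K$ independent subfamilies. Identify the group generated by $X$ modulo $W$ with an integer lattice. Let $h_a(\theta)=\sum_x\exp(2\pi i\langle\theta,x\rangle)$, summed over the $a$-th subfamily. Independence gives $\|h_a\|_{2b}^{2b}\le b!(Km)^b$ on the torus. Hence the number of $b$-tuples from $X\setminus W$ with sum in $W$ is
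\begin{equation}\label{eq:rudin}
\int\Big(\sum_ah_a\Big)^b\le\Big(\sum_a\|h_a\|_{2b}\Big)^b\le\big(9K\sqrt{bKm}\big)^b.
\end{equation}

\emph{Double counting.} Let $j=100K\ell$. We may assume $j\le|B'|/2$. Count the pairs $(z,x)$ where $z\in(B')^j$ has distinct entries, $x\in X^j$, $\sum x_i=\sum z_i$, and all $w_{z_i}(x_i)\ne0$. By Lemma~\ref{lem:weights}, there are at least $(|B'|/2)^j(18K)^j$.

For an upper bound, choose the $b$ positions where $x_i\notin W$. Each other position has at most $8K|B'|$ choices of $(z_i,x_i)$. The remaining $x_i$ sum into $W$, so \eqref{eq:rudin} applies. The sum of the remaining $z_i$ is then known, which by independence leaves at most $b!\le j^b$ choices. Summing over the sets of positions and taking $j$-th roots gives
\[
9K|B'|\le8K|B'|+9Kj\sqrt{jKm}.
\]
As $|B'|\ge m/4$, we get $m=O(Kj^3)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

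From now on, $G$ and $H$ denote the annotated graphs. Suppose they are non-isomorphic and have the same $(n-\ell)$-deck. By Kelly's lemma we may take $\ell=\lfloor n^c\rfloor$. We prove $n\le\ell^{O(1)}$, where all implied exponents are independent of $c$. This is a contradiction for small $c$. Throughout, $n$ is large in terms of $c$, so any fixed power of $\log n$ is smaller than $\ell$. We identify the colors with distinct integers.

A \emph{copy} is a graph $\Gamma$ on $V=[n]$ isomorphic to $G$ or $H$. We write $\Gamma(u,v)$ for its colors. Let $\sigma(\Gamma)\ne0$ be the number of its isomorphisms to $G$ minus the number to $H$. If $|T|\ge\ell$ and $Q$ is a graph on $V\setminus T$, Kelly's lemma gives
\begin{equation}\label{eq:kelly}
\sum_{\Gamma:\ \Gamma-T=Q}\sigma(\Gamma)=|T|!\,\big(\operatorname{emb}(Q,G)-\operatorname{emb}(Q,H)\big)=0.
\end{equation}
So each copy $\Gamma$ has a $T$-\emph{move}, meaning a copy $\Gamma'\not\simeq\Gamma$ with $\Gamma'-T=\Gamma-T$. The annotation and the equality of the $1$-decks give the following rule.

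\begin{quote}
\textbf{Conservation.} If two copies agree outside $T$, then each $u\notin T$ sees the same multiset of colors on $T$ in both, and $T$ carries the same multiset of attributes.
\end{quote}

\subsection{Excluding long paths}

Call a graph $\rho$-\emph{thin} if there are a union $P$ of at most $\rho$ disjoint paths covering its vertices and a matrix $F$ of rank at most $\rho$ such that, for $u\ne v$, we have $A(u,v)\ne F(u,v)$ exactly when $uv\in P$. Write $D=A-F$ off the diagonal.

\begin{lemma}\label{lem:thin}
No copy is $(11n/\ell^5)$-thin.
\end{lemma}
\begin{proof}
Suppose one is, with witness $(P,F)$. A move on $\ell$ vertices increases the thinness parameter by at most $2\ell$. So $G$ and $H$ are both $\rho$-thin for $\rho=12n/\ell^5$. Fix a witness for each.

\emph{Histories.} Choose at least $n/(4\ell)$ disjoint segments of $P$ with $3\ell+2$ vertices each, and enumerate them. The interior $W$ of a segment is a \emph{window}. Split it into $\ell$ consecutive triples, and let $T_W$ consist of their middle vertices. Let $U$ be the set of vertices in no window. A \emph{unit} is a window or a vertex of $U$.

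Start from the thin copy, with all windows available. Given the current copy $\Gamma$, take the first available window $W$ and fix a $T_W$-move $\Gamma'$. Consider the $6\ell$ rows of $W$ in $\Gamma$ and $\Gamma'$, restricted to $V\setminus W$. Fix a set $B$ of at most $6\ell$ columns separating any two of these rows that differ. Make $W$ and all windows meeting $B$ unavailable. Then either keep $\Gamma$ or pass to $\Gamma'$. These binary decisions give $2^{\Omega(n/\ell^2)}$ histories.

\emph{The outcome of a history.} Choose an isomorphism $\varphi$ from the final copy to $G$ or $H$, and pull back its witness to $P',F',D'$. Let $J$ be the union of the sets $T_W$ that were moved.

A matrix of rank $r$ with at most $a$ nonzero entries per row and $b$ per column has at most $abr$ nonzero entries, since a column basis meets all its nonzero rows. We use this twice. First, $D-D'=F'-F$ on pairs of distinct vertices outside $J$, so $D$ and $D'$ differ on $O(\rho)$ such pairs. Second, for $u\notin J$ and a moved window $W$, conservation gives
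\begin{equation}\label{eq:window}
\sum_{z\in T_W}(D-D')(u,z)=\sum_{z\in T_W}(F'-F)(u,z).
\end{equation}
As a matrix indexed by $(u,W)$, this has rank at most $2\rho$, at most $4$ nonzero entries per row, and at most $4\ell$ per column. It therefore has $O(\rho\ell)$ nonzero columns.

Call a unit \emph{irregular} if it is an end of a path of $P$, meets a pair outside $J$ on which $D\ne D'$, or has a nonzero column in \eqref{eq:window}. At a regular unmoved unit, $P'$ has the same edges as $P$. In a regular moved window, \eqref{eq:window} gives each of the $2\ell$ vertices of $W\setminus T_W$ a $P'$-neighbor in $T_W$. These edges exhaust the degrees of $T_W$, and the $2\ell$ vertices keep their other $P$-edges. Since $P'$ is acyclic, it traverses all of $W$ as one path, between the same two outside vertices as $P$.

\emph{Records.} Select a row basis of $F'$ greedily, taking $U$ first and then the windows in order. Orient the paths of $P$. Mark every irregular unit and the next four units on its path. Also mark each unit containing a basis vertex or a $P'$-neighbor of one. Record the marked units, which of them were moved, the target of $\varphi$, and the values of $\varphi$ on them. There are $n^{O(\rho\ell^2)}=2^{o(n/\ell^2)}$ records.

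Two histories thus share a record. Their maps $\varphi$ give an isomorphism $\theta$ between their final copies that matches the path systems and fixes the marked vertices. We claim that $\theta$ preserves each unit. Consider a maximal run of units that are regular in both histories. Either it is entirely marked, or its first four units are marked and contain two consecutive vertices of $U$. In the latter case, both path systems traverse the units of the run in the same order, and $\theta$ fixes an edge. So $\theta$ preserves positions along the run. This proves the claim, and shows that $\theta$ can displace vertices only inside unmarked windows that were moved in one of the histories.

\emph{The first difference.} Take the first step where the histories differ, with its $\Gamma,\Gamma',W,B$. The window $W$ is unmarked. Let $\theta$ go from the history that moves to the one that does not. Let $Y$ consist of $U$ and the windows preceding $W$. Later moves avoid $Y\cup W\cup B$, and $\theta$ preserves this set. Hence $\Gamma'(w,x)=\Gamma(\theta w,\theta x)$ for $w\in W$ and $x\in B$.

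We claim that this also equals $\Gamma(\theta w,x)$. If $\theta x\ne x$, both vertices lie in an unmarked window in $Y$. Use the final witness of the history that does not move. The row of $\theta w$ in its low-rank matrix is a combination, with coefficients $a_b$, of the rows of basis vertices $b\in Y$. Neither $x$ nor $\theta x$ is equal or path-adjacent to $\theta w$ or to any such $b$. Thus
\[
\Gamma(\theta w,y)=\sum_ba_b\Gamma(b,y)\qquad\text{for }y\in\{x,\theta x\}.
\]
As $\theta$ fixes $b$, we have $\Gamma(b,\theta x)=\Gamma'(b,x)=\Gamma(b,x)$, which proves the claim.

By the choice of $B$, we get $\Gamma'(w,x)=\Gamma(\theta w,x)$ for all $x\notin W$. Extending $\theta|_W$ by the identity now gives $\Gamma'\simeq\Gamma$, a contradiction.
\end{proof}

\subsection{Finding many removable vertices}

Put $L=\ell^{12}$ and $t=\ell^{26}$. For a partition $\mathcal C$, let $\Phi(\mathcal C)=\sum_{C\in\mathcal C}\log(|C|!)$. Splitting a class so that $s$ elements lie outside the largest part lowers $\Phi$ by at least $s$.

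For a copy $\Gamma$ and $S\subseteq V$, make the vertices of $S$ singleton classes, and group the others by their attribute and their colors to $S$. Choose $(\Gamma,S)$ to minimize $\Phi+L|S|$. Ties will be broken below. Then $|S|\le n\log n/L$.

A class, and each of its vertices, is \emph{crowded} if the class has size at least $t$. For a crowded class $C$, let $\dom(w,C)$ be the most frequent color from $w$ to $C-w$. Draw an \emph{arrow} $w\to u$ for $u\in C-w$ if $\Gamma(w,u)\ne\dom(w,C)$. Adding $w$ to $S$ cannot lower the objective, so every vertex has at most $L$ outgoing arrows. A crowded vertex is \emph{plain} if it has at most $t/4$ incoming arrows. At most $4nL/t$ crowded vertices are not plain.

For plain $u\in C$ and $w\in C'$, we claim that
\begin{equation}\label{eq:sym}
\dom(u,C')=\dom(w,C)^*.
\end{equation}
At least $t/2$ vertices $u'\in C-w$ have no arrow to or from $w$, and these satisfy $\dom(u',C')=\dom(w,C)^*$. Likewise, at least $t/2$ vertices $w'\in C'$ satisfy $\dom(w',C)=\dom(u,C')^*$. Since $t/2>2L+1$, some such $u'\ne w'$ have no arrow between them. Then $\dom(u',C')=\dom(w',C)^*$, proving \eqref{eq:sym}.

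So the dominant colors between plain vertices depend only on their classes, and the arrows between plain vertices form an undirected graph $E$. Among the minimizers $(\Gamma,S)$, we take one that maximizes the sum of the squared sizes of the components of $E$. A component is \emph{closed} if no arrow enters it from outside.

\begin{lemma}\label{lem:closed}
There are at most $2n/L$ closed components.
\end{lemma}
\begin{proof}
At most $n/L$ have more than $L$ vertices. In each other closed component, select a non-cut vertex. If there are more than $\ell Ln/t$ of these components, then some $Q_1,\dots,Q_\ell$ have the same size $s$ and have their selected vertices $z_i$ in the same class $C$. Apply a $T$-move for $T=\{z_1,\dots,z_\ell\}$.

Before the move, each $w\notin T$ sees only $\dom(w,C)$ on $T$, except that an $E$-neighbor of $T$ sees one other color once. By conservation, this remains true afterwards, with the same exceptional color. The attributes on $T$ are all equal and stay so. The pairs inside $T$ all have one color by \eqref{eq:sym}. They keep it, because the profiles of $T$ and the multiset of colors leaving $T$ are unchanged.

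The move therefore only reattaches each $E$-neighbor of $T$ to some vertex of $T$. It preserves the classes. Since $t$ is much larger than $\ell L$, it also preserves dominant colors and plainness. If $s=1$, the move changes nothing, which is impossible. Otherwise, each new component in $\bigcup Q_i$ consists of $a\ge0$ of the connected sets $Q_i-z_i$ and $b\ge1$ vertices of $T$. We have
\[
\big(a(s-1)+b\big)^2\ge a(s^2-1)+b,
\]
with equality only if $b=1$ and $a\le1$. The right sides sum to $\ell s^2$, so the tie-breaking rule forces equality throughout. Then $a=b=1$ in each component, and the move merely permutes $T$, a contradiction. Finally, $\ell Ln/t\le n/L$.
\end{proof}

Let $S_0$ consist of $S$, the crowded vertices that are not plain, and one vertex from each closed component. Then $|S_0|=O(n\log n/L)$. Call the vertices of $S_0$ and all uncrowded vertices \emph{roots}. Every vertex can be reached from a root along arrows. Choose a spanning forest of arrows with exactly these roots and with as many leaves (childless vertices) as possible.

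\begin{lemma}\label{lem:leaves}
The forest has at least $n/\ell^5$ leaves.
\end{lemma}
\begin{proof}
Suppose it has $b<n/\ell^5$ leaves. Call a non-root \emph{bare} if it has exactly one child and no sibling. There are at most $b$ roots, $b$ branching vertices, and $2b$ children of branching vertices. So at most $5b$ vertices are not bare.

Every $E$-edge $uw$ between bare vertices is a forest edge. Otherwise, name its ends so that $w$ is not an ancestor of $u$, and make $w$ a child of $u$. This creates an extra leaf. Hence $E$ induces at most $5b$ paths on the bare vertices. Add the other vertices as one-vertex paths.

Let $F$ hold the dominant colors on the bare rows and columns, and the actual colors elsewhere. Its rank is at most $n/t+10b$. So $\Gamma$ is $(11n/\ell^5)$-thin, contrary to Lemma~\ref{lem:thin}.
\end{proof}

\subsection{Constructing a design}\label{app:construct}

Let $Z_0$ be the set of leaves outside $S_0$, so $|Z_0|\ge n/(2\ell^5)$. Consider the copies that differ from $\Gamma$ only in the colors of pairs inside $Z_0$. There are at most $2n!$ of them. Repeatedly fix a pair on which the remaining copies disagree to its least frequent color. After at most $n\log n$ steps, one copy $\Gamma_1$ remains.

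By Tur\'an's theorem, a graph with $v$ vertices and $q$ edges has an independent set of size at least $v^2/(v+2q)$. So some $Z\subseteq Z_0$ of size $m=\lceil n/\ell^{11}\rceil$ contains no fixed pair. No other copy differs from $\Gamma_1$ only on pairs inside $Z$.

The pair $(\Gamma_1,S)$ has the same classes as $(\Gamma,S)$. It is therefore also a minimizer, and its arrows have out-degree at most $L$. The rows of vertices outside $Z_0$ are unchanged, so all forest arcs are still arrows.

Put $R=V\setminus Z$. In a copy extending $\Gamma_1[R]$, the \emph{type} of a vertex of $Z$ consists of its attribute and its color to each $r\in R$. We encode each of these items by a one-hot vector. Enumerate $Z$ and define
\[
f(x_1,\dots,x_m)=\sum\sigma(\Gamma'),
\]
summing over the copies $\Gamma'$ that extend $\Gamma_1[R]$ and give $Z$ the types $x_1,\dots,x_m$. This function is symmetric. It satisfies (D1) by \eqref{eq:kelly} and (D2) by conservation. At the types of $\Gamma_1$, it equals $\sigma(\Gamma_1)\ne0$. So $f$ is a design.

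Each member arises from an embedding $\psi$ of $\Gamma_1[R]$ into $G$ or $H$, as the multiset of types of the vertices outside the image. We note two properties, which pass to restrictions.
\begin{itemize}
\item[(P1)] For $J\subseteq R$, keeping only attributes and colors to $J$ turns the members into at most $2n^{|J|}$ multisets. Indeed, the target and $\psi|_J$ determine this multiset for all vertices outside $\psi(J)$, and the contribution of $R\setminus J$ is known.
\item[(P2)] No member contains a type $\ell$ times. Since types are $0/1$ vectors, (D2) would leave the restriction to these $\ell$ elements with only one member.
\end{itemize}

\subsection{Factoring out symmetries}

Let $S_0\subseteq S_1\subseteq R$, and let $Y$ be part of a member. Consider the group of automorphisms of $\Gamma_1[R]$ that fix each vertex of $S_1$ and each type in $Y$. Let $\mathcal O$ be its orbit partition. Choose $(S_1,Y)$ to minimize $\Phi(\mathcal O)+L(|S_1|+|Y|)$. Then
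\[
|S_1|+|Y|=O(n\log n/L)=o(m/\log n).
\]
Restrict $f$ by fixing $Y$. A type \emph{splits} an orbit if its colors to that orbit are not all equal. By minimality, each type in a remaining member splits at most $L$ orbits.

\begin{lemma}\label{lem:orbits}
Every orbit has at most $tL$ vertices.
\end{lemma}
\begin{proof}
Let $R_0$ be the union of the orbits of size less than $t$. The group preserves the classes, intersected with $R$. So the class of any $u\in R\setminus R_0$ has at least $t$ vertices in $R$, and dominant colors toward it can be computed inside $R$. The arrows inside $R$ with head outside $R_0$ therefore form an invariant digraph. Such a $u$ is not a root, and its parent is not a leaf, so the parent lies in $R$. Hence all of $R$ is reachable from $R_0$ in this digraph.

Suppose $|O|>tL$. All vertices of $O$ have the same distance from $R_0$. Let the \emph{shadow} of $w$ be the set of $u\in O$ such that $w$ lies on a shortest path from $R_0$ to $u$. The shadows of some orbit in $R_0$ cover $O$, so some shadow has more than $L$ vertices. Among vertices with such a shadow, choose $w$ farthest from $R_0$. Its shadow is a union of at most $L$ shadows of size at most $L$. Thus both the shadow and its complement in $O$ have more than $L$ vertices. The stabilizer of $w$ preserves them, so adding $w$ to $S_1$ lowers the objective, a contradiction.
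\end{proof}

For a type $x$, let $\bar x$ consist of its attribute and the number of times it uses each color on each orbit. This is a linear image of $x$. It determines which orbits $x$ splits, and determines $x$ on all the others.

\begin{lemma}\label{lem:mult}
At most $\mu=\ell^{O(1)}$ elements of a member have the same $\bar x$.
\end{lemma}
\begin{proof}
Restrict to $a$ such elements. Let $J$ be the union of the orbits they split, so $|J|\le tL^2$. By (D2), all elements of all members of this restriction agree outside $J$. By (P1), there are at most $2n^{|J|}$ members. Lemma~\ref{lem:halving} and (P2) give $a\le\ell+\ell(1+tL^2\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We produce a design to which Lemma~\ref{lem:rank} applies.

\emph{Few values.} For each member, choose an embedding $\psi$ realizing it together with $Y$. Its \emph{frame} consists of the target graph, the set $\psi(R)$, the map $\psi|_{S_1}$, and an outside vertex of each type in $Y$. There are at most
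\[
2\binom nm n^{|S_1|+|Y|}=\ell^{O(m)}
\]
frames. Two embeddings with the same frame differ by an element of our group. So the frame determines the image of the member under $x\mapsto\bar x$. By Lemma~\ref{lem:greedy}, we may restrict to length at least $m/4$ so that $\bar x$ takes at most $K_1m$ values, with $K_1=\ell^{O(1)}$.

Call an orbit \emph{heavy} if more than $L_1=K_1tL^2\ell$ of these values split it, and \emph{light} otherwise. Heavy orbits contain at most $tL\cdot K_1mL/L_1=m/\ell$ vertices in total. Let $\hat x$ consist of $\bar x$ and the coordinates of $x$ on the heavy orbits. The frame and the values of $\psi$ on the heavy orbits determine the image of a member under $x\mapsto\hat x$. This still gives only $\ell^{O(m)}$ images. Applying Lemma~\ref{lem:greedy} again, we restrict to length at least $m/8$ so that $\hat x$ takes at most $K_2m$ values, with $K_2=\ell^{O(1)}$.

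\emph{No cancellation.} In a member, each element shares a split light orbit with at most $LL_1\mu$ others. Choose elements $z_1,\dots,z_a$ of one member, with $a\ge m/\ell^{O(1)}$, so that no two split the same light orbit. Restrict to them. Let $\hat f(y_1,\dots,y_a)$ be the sum of $f(x_1,\dots,x_a)$ over the tuples with $\hat x_i=y_i$ for all $i$. This function is symmetric and satisfies (D1). It satisfies (D2) because $x\mapsto\hat x$ is linear.

Suppose $x$ is in the support of $f$ and $\hat x_i=\hat z_i$ for all $i$. Then $x_i$ can differ from $z_i$ only on a light orbit split by $z_i$. On such an orbit, every other $x_k$ agrees with $z_k$, so (D2) forces agreement there as well. Hence $x=z$ and $\hat f(\hat z)=f(z)\ne0$. Thus $\hat f$ is a design.

\emph{Large rank.} By Lemmas~\ref{lem:halving} and~\ref{lem:mult}, $\hat f$ has at least $2^{(a-\ell)/\mu}$ members. Let $r$ be the largest rank of a member. The members have at most $(K_2m+1)^r$ different spans. For each span, fix at most $r$ vector coordinates whose projection is injective on it. They depend only on the attribute and on the colors to at most $rtL$ vertices. By (P1), at most $2n^{rtL}$ members have that span. Therefore
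\[
2^{(a-\ell)/\mu}\le2(K_2m+1)^r\,n^{rtL},
\]
which gives $m\le r\ell^{O(1)}$.

Restrict $\hat f$ to $r$ independent elements of a member. This design has length $r$ and uses at most $K_2m\le r\ell^{O(1)}$ vectors. Lemma~\ref{lem:rank} yields $r\le\ell^{O(1)}$. Hence $n\le m\ell^{11}\le\ell^{O(1)}$, as required.
\end{proof}

\section{More on expressive power and its limits}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:nearly}}

Let $H$ have the same $(n-\ell)$-deck as $G$. For $n\ge3$, the $k$-deck determines the degree list whenever $k\ge\sqrt{2n\log(2n)}$~\cite{gjst}. So both graphs have $n-q$ vertices of some degree $d$, and $q\le n^{c/3}$ vertices of degrees $d_1,\dots,d_q\ne d$.

A \emph{listing} is a tuple $(u_1,\dots,u_q)$ of distinct vertices with $\deg u_i=d_i$. Both graphs have the same positive number of listings, and each listing contains all exceptional vertices. Since at most $q+1$ degrees occur, the indicator of $\deg u=d_i$ is a polynomial of degree at most $q$ in $\deg u$. The same polynomial works in both graphs.

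Let $F$ be a $k$-vertex graph whose vertices carry degree labels. Count the pairs consisting of a listing and an embedding $\psi$ of $F$ that respects these labels. Given the listing, respecting the labels is a condition on equalities alone: $v$ must have label $d_i$ if $\psi(v)=u_i$, and label $d$ if $\psi(v)$ is not listed.

Expand the $q$ degree polynomials as sums over tuples of neighbors. Our count becomes a linear combination of numbers of tuples of length at most $k+q+q^2$ with prescribed equalities and adjacencies. The coefficients are the same for $G$ and $H$. By Kelly's lemma, the two counts agree for $k=n-\ell-q-q^2$. So $\cD_k(G^+)=\cD_k(H^+)$. For large $n$, we have $\ell+q+q^2\le n^c$, and Theorem~\ref{thm:main} gives $G\simeq H$.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

We may assume $1\le\ell\le n/4$. Suppose $H\not\simeq G$ has the same $(n-\ell)$-deck. The $3$-deck determines the mean and variance of the degrees, so $H$ is $d$-regular. Hence \eqref{eq:kelly} and conservation apply.

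A connected $d$-regular subgraph of either graph is a component. If all components of $G$ had at most $n-\ell$ vertices, Kelly's lemma would give $H\simeq G$. So $G$ has a component $Q$ with more than $n/2$ vertices. Every connected graph of minimum degree at least three has a spanning tree in which at least a quarter of the vertices are leaves~\cite{klw}. Among the leaves of such a tree of $Q$, choose a set $Z$ of $m\ge n/(8(d^2+1))$ vertices at pairwise distance at least three in $G$. Then $Q-Z$ is connected.

Define $f$ over $G-Z$ as in Appendix~\ref{app:construct}. In any copy extending $G-Z$, each of the $dm$ former neighbors of $Z$ has exactly one neighbor in $Z$. So $Z$ is independent, and its neighborhoods partition these $dm$ vertices into $d$-sets. The types thus determine the copy, and $f$ is a design. A member is determined by an embedding of the connected graph $Q-Z$ into $G$ or $H$, so there are at most $2nd^n$ members.

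By Lemma~\ref{lem:greedy}, some restriction of length at least $m/2$ uses at most $Km$ different $d$-sets, where $K$ depends only on $d$. In one member, say that two elements conflict if one of these $d$-sets meets both. There are at most $Kmd^2/2$ conflicts. By Tur\'an's theorem, at least $m/(4+4Kd^2)$ elements are pairwise free of conflicts. Restrict to them. Every $d$-set in a member of this restriction lies in their union and meets only one of them, so it equals that one. The restriction therefore has a single member, and its length must be less than $\ell$. This fails when $\varepsilon_d$ is small enough.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}

Take $r$ disjoint paths, each with $r!$ vertices, and give each vertex its position as attribute. For each even permutation $\pi$ of $[r]$, add a \emph{left} vertex joined to the first vertex of path $i$ by an edge with attribute $\pi(i)$, for all $i$. Add \emph{right} vertices $b_\pi$ at the last vertices in the same way, using the even permutations for $G$ and the odd ones for $H$. Left vertices, right vertices, and path edges receive three new attributes.

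Each graph has $(r+1)!$ vertices. Profiles depend only on vertex attributes, in the same way in both graphs. In $G$, each right vertex numbers the paths as some left vertex does. In $H$, none does. So $G\not\simeq H$.

Any set $T$ of $2r!+1$ vertices of $G$ contains two path vertices at the same position. Take the first such position, and the two smallest indices $i<j$ of paths deleted there. Exchange paths $i$ and $j$ at all later positions, and send each $b_\pi$ to $b_{\pi\circ(i\,j)}$. This maps $T$ to a set $T'$ and gives an isomorphism $G^+-T\to H^+-T'$. The same rule applied to $T'$ recovers $T$. So $T\mapsto T'$ is a bijection, and the decks agree.\qed

\end{document}
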